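# Iterating Inconsistency-Tolerant Semantics: Convergence, Oscillation and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An inconsistency-tolerant semantics can be used to clean data, by replacing the ABox with the assertions it entails under that semantics. We ask what happens when this step is repeated. We answer for all 32 semantics of the modifier-based framework of Baget et al., under constant-free existential rules. Let $n$ be the size of the positive closure of the ABox. In the worst case over all TBoxes, 18 semantics converge after one round, nine after $\Theta(n)$ rounds, and two after $\Theta(n^2)$ rounds. The other three, all based on majority, can oscillate forever. For these three, deciding whether the process converges, or whether it ever restores consistency, is PSPACE-complete for a fixed non-recursive DL-Lite$_{horn}$ TBox. In particular, voting among the largest repairs always converges, whereas voting among all repairs can simulate any deterministic linear-space computation.

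## 1 Introduction

This paper concerns ontology-based access to data that contradict the ontology. Queries are then usually evaluated over the *repairs* of the data (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010); see Bourgaux (2025) for a survey. Baget et al. (2016a) describe such a semantics as a *modifier* followed by an *inference strategy*. They show that repairing, closing and selecting by cardinality, however often they are applied, generate only eight modifiers. With four strategies, this gives 32 semantics. The finiteness result covers only the modifiers, since the strategy is applied once, at the end. Yet the assertions accepted by a semantics form a new ABox, which may be stored and cleaned again. Does this process stop?

The closest work is that of Baget et al. (2016b), who study the rationality properties of these semantics and the complexity of answering one query. One round of one of our processes computes the consistent logical consequences of Lembo et al. (2010). Repeated repairing has been considered when actions or streams keep changing the data (Calvanese et al. 2013; Proost and Bonte 2026), whereas our process has no outside input. Convergence has also been studied for iterated merging (Gauwin, Konieczny, and Marquis 2007; Schwind et al. 2015) and iterated judgment aggregation (Slavkovik and Jamroga 2016; Terzopoulou and Endriss 2018). There, a fixed group of agents revises its opinions. Here the voters are repairs, so each outcome creates a new electorate. To our knowledge, this process has not been studied.

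Our contribution is the worst-case number of rounds for each of the 32 semantics, up to a constant factor (Theorem 2). The main contrast is within the majority-based semantics. Voting among the largest repairs converges in linearly many rounds. Voting among all repairs, or among those with the largest closures, need not converge, and deciding convergence is PSPACE-complete for a fixed non-recursive DL-Lite$_{horn}$ TBox (Theorem 1). Conjunction in rule bodies is necessary for this: when positive axioms have single-atom bodies, all 32 semantics converge. Proofs are in the appendix.

## 2 Preliminaries

An *assertion* is a ground atom, and an *ABox* is a finite set of assertions. A *TBox* $\mathcal T$ is a finite set of positive axioms (existential rules) and negative axioms (rules with head $\bot$). Throughout, axioms have non-empty bodies and contain no constants. A *knowledge base* (KB) is a pair $\langle\mathcal T,\mathcal A\rangle$. We call $\mathcal A$ *consistent* if $\mathcal T\cup\mathcal A$ has a model.

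Our lower bounds use DL-Lite$_{horn}$ (Artale et al. 2009), and only axioms $C_1\sqcap\dots\sqcap C_k\sqsubseteq D$ in which each $C_i$ is a concept name, $\exists P$ or $\exists P^-$, and $D$ is a concept name or $\bot$. A TBox is *non-recursive* if no predicate depends on itself through positive axioms.

The *positive closure* $Cl(\mathcal A)$ is the finite set of assertions entailed by $\mathcal A$ and the positive axioms. The operator $Cl$ is extensive, monotone and idempotent, and it preserves consistency. A consistent ABox entails, with $\mathcal T$, exactly the assertions in its closure. A *repair* of $\mathcal A$ is an inclusion-maximal consistent subset. A *largest repair* is one of maximum cardinality, and we denote this cardinality by $m(\mathcal A)$.

We recall the definitions of Baget et al. (2016a). Three elementary modifiers act on sets of ABoxes:

- $\mathsf R$ replaces each ABox by its repairs;
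- $\mathsf C$ replaces each ABox by its closure;
- $\mathsf M$ keeps the ABoxes of maximum cardinality.

Words in these letters are applied from right to left, and we write $X(\mathcal A)$ for $X(\{\mathcal A\})$. By their Theorem 1, every word containing $\mathsf R$ acts on a single ABox as one of
$$\mathsf R,\quad \mathsf{CR},\quad \mathsf{MR},\quad \mathsf{CMR},\quad \mathsf{MCMR},\quad \mathsf{MCR},\quad \mathsf{RC},\quad \mathsf{MRC}.$$
A *semantics* is a pair $\langle X,s\rangle$ of one of these modifiers and a strategy $s\in\{\cap,\forall,maj,\exists\}$. It accepts a query that follows from $\mathcal T$ and, respectively, the intersection of $X(\mathcal A)$, every member of $X(\mathcal A)$, more than half of its members, or some member. We count all 32 pairs, although some accept the same queries.

## 3 Iterating an Inconsistency-Tolerant Semantics

This section defines the process and presents the two main tools for analysing it, a potential function and a simulation.

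### 3.1 Orbits and Voters

**Definition 1.** Let $F_{X,s}(\mathcal A)$ be the set of assertions that $\langle X,s\rangle$ accepts from $\langle\mathcal T,\mathcal A\rangle$. The *orbit* of $\mathcal A$ is given by $\mathcal A_0=\mathcal A$ and $\mathcal A_{t+1}=F_{X,s}(\mathcal A_t)$. Its *convergence time* $\tau$ is the least $t$ with $\mathcal A_{t+1}=\mathcal A_t$, or $\infty$ if there is none.

We always write $n=|Cl(\mathcal A_0)|$. For a fixed TBox, $n$ is polynomial in $|\mathcal A_0|$.

The *voters* of $\mathcal A$ are the sets $Cl(\mathcal B)$ with $\mathcal B\in X(\mathcal A)$. The *frequency* of an assertion is the fraction of voters that contain it. The modifiers $\mathsf R$ and $\mathsf{CR}$ have the same voters, as do $\mathsf{MR}$ and $\mathsf{CMR}$.

**Lemma 1.**

1. Every repair $\mathcal B$ of $\mathcal A$ satisfies $Cl(\mathcal B)\cap\mathcal A=\mathcal B$. Distinct members of $X(\mathcal A)$ give distinct voters.
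2. For $s=\forall,\ maj,\ \exists$, the set $F_{X,s}(\mathcal A)$ consists of the assertions of frequency $1$, $>1/2$, $>0$, respectively.
3. Every ABox of an orbit is included in $Cl(\mathcal A_0)$.

Every orbit is therefore eventually periodic. The period need not be one.

**Example 1.** Let $\mathcal T$ consist of the following axioms, for distinct $i,j\in\{1,\dots,4\}$:
$$A_4\sqcap A_5\sqsubseteq B_i,\qquad A_1\sqcap A_2\sqcap A_3\sqcap B_i\sqcap B_j\sqsubseteq\bot .$$
All assertions are about one individual, which we omit. Let $\mathcal A=\{A_1,\dots,A_5\}$ and $\mathcal A'=\mathcal A\cup\{B_1,\dots,B_4\}$.

Each of the five repairs of $\mathcal A$ omits one assertion, and three of them entail all the $B_i$. Hence $F_{\mathsf R,maj}(\mathcal A)=\mathcal A'$.

The ABox $\mathcal A'$ has eleven repairs. Three omit just one of $A_1,A_2,A_3$. Eight consist of $A_1,A_2,A_3$, one of $A_4,A_5$, and one $B_i$. Each $A_i$ gets at least seven votes and each $B_i$ gets five. Hence $F_{\mathsf R,maj}(\mathcal A')=\mathcal A$, and the orbit has period two.

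Under $\langle\mathsf{MR},maj\rangle$, only the first three repairs of $\mathcal A'$ vote. The orbit then stops at $\mathcal A'$, which is inconsistent.

### 3.2 A Potential for Cardinality-Based Majority

A round of $\langle\mathsf{MR},maj\rangle$ can both add and delete assertions. To rule out cycles we use an energy argument, in the tradition of threshold networks (Goles-Chacc, Fogelman-Soulié, and Pellegrin 1985). Define
$$\Phi(\mathcal A)=2m(\mathcal A)-|\mathcal A|.$$
This is the number of assertions that a largest repair keeps, minus the number it discards.

**Lemma 2.** Let $X\in\{\mathsf{MR},\mathsf{CMR},\mathsf{MCMR}\}$ and $\mathcal A'=F_{X,maj}(\mathcal A)$. Then $\Phi(\mathcal A')\ge\max(\Phi(\mathcal A),0)$. If $\Phi(\mathcal A')=\Phi(\mathcal A)$, then $\mathcal A'\subseteq\mathcal A$, and $V\cap\mathcal A'$ is a largest repair of $\mathcal A'$ for every voter $V$ of $\mathcal A$.

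### 3.3 Majority Voting as a Cellular Automaton

In Example 1, storing the $B_i$ multiplies one kind of repair, and these repairs then vote the $B_i$ out. We use this effect to store a symbol for exactly one round.

Let $Q$ be a non-empty finite set and $\Sigma=Q\uplus\{\dagger\}$. Let $\delta:\Sigma\times Q\to\Sigma$ satisfy $\delta(\lambda,\sigma)\ne\sigma$ for all arguments. A *configuration* is a map $x:\mathbb Z_N\to\Sigma\uplus\{\circ\}$ with $N\ge2$. We read $\dagger$ as "dying" and $\circ$ as "dead". Put $\bar x_v=\dagger$ if $x_v=\circ$, and $\bar x_v=x_v$ otherwise. The *successor* $x'$ is given by
$$x'_v=\delta(\bar x_{v-1},x_v)\ \text{ if }x_v\in Q,\qquad x'_v=\circ\ \text{ otherwise}.$$

Take three roles labelled $\sigma$ for each $\sigma\in Q$, and a single role $P_\dagger$ labelled $\dagger$. Let $\mathit{Out}_\sigma$ abbreviate the conjunction of the concepts $\exists P$ over all roles $P$ whose label is *not* $\sigma$. Define $\mathit{In}_\sigma$ likewise with $\exists P^-$. Put $r=15|Q|$. The TBox $\mathcal T_\delta$ has the following axioms, where $1\le i,j\le r$ and $1\le l\le2r$:

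$$
\begin{array}{lll}
\text{(N1)}&\sqcap_{P}\,\exists P\sqsubseteq\bot&\text{(conjunction over all roles)}\\
\text{(N2)}&\mathit{Out}_\sigma\sqcap B_{\sigma,i}\sqcap B_{\sigma,j}\sqsubseteq\bot&(\sigma\in\Sigma,\ i\ne j)\\
\text{(P1)}&\mathit{In}_\lambda\sqcap \mathit{Out}_\sigma\sqsubseteq B_{\delta(\lambda,\sigma),i}&(\lambda\in\Sigma,\ \sigma\in Q)\\
\text{(P2)}&\mathit{Out}_\sigma\sqcap B_{\sigma,i}\sqsubseteq E_{i,l}&(\sigma\in\Sigma)
\end{array}
$$

This TBox is non-recursive: roles yield $B$-concepts, which yield $E$-concepts.

The ABox $\mathcal A(x)$ has one *block* for each cell $v$. If $x_v=\sigma\in\Sigma$, the block consists of $P(v,v+1)$ for all roles $P$ and of $B_{\sigma,i}(v)$ for all $i$. If $x_v=\circ$, it consists of $P(v,v+1)$ for all $P\ne P_\dagger$.

**Lemma 3.** For the TBox $\mathcal T_\delta$ and $X\in\{\mathsf R,\mathsf{CR},\mathsf{MCR}\}$, every configuration $x$ satisfies $F_{X,maj}(\mathcal A(x))=\mathcal A(x')$.

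## 4 Comparison of the Semantics w.r.t. Convergence

We first give upper bounds, one strategy at a time. They hold for every KB. The first is immediate from the familiar fact that cautious conclusions are jointly consistent.

**Proposition 1** (Convergence of $\cap$- and $\forall$-semantics). For all eight modifiers, $\tau\le1$.

**Proposition 2** (Convergence of $\exists$-semantics).

1. For $\mathsf{RC}$ and $\mathsf{MRC}$, $\tau\le1$.
2. For $\mathsf R$, $\mathsf{CR}$, $\mathsf{MR}$, $\mathsf{CMR}$ and $\mathsf{MCMR}$, $\tau\le n+1$.
3. For $\mathsf{MCR}$, $\tau\le(n+1)^2$.

**Proposition 3** (Convergence of $maj$-semantics).

1. For $\mathsf{RC}$ and $\mathsf{MRC}$, $\tau\le n+1$.
2. For $\mathsf{MR}$ and $\mathsf{CMR}$, $\tau\le2n+2$.
3. For $\mathsf{MCMR}$, $\tau\le(n+1)^2$.

**Proposition 4** (Tightness). Each linear or quadratic bound above is attained up to a constant factor by DL-Lite$_{horn}$ KBs with one individual, whose TBoxes depend on $n$.

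Three semantics remain, and Lemma 3 applies to them.

**Theorem 1.** There is a non-recursive DL-Lite$_{horn}$ TBox for which the following holds under each of $\langle\mathsf R,maj\rangle$, $\langle\mathsf{CR},maj\rangle$ and $\langle\mathsf{MCR},maj\rangle$.

1. Given an ABox, it is PSPACE-complete to decide whether its orbit converges. It is also PSPACE-complete to decide whether its orbit contains a consistent ABox.
2. For arbitrarily large $n$, there are orbits with finite convergence time $2^{\Omega(n)}$, and orbits with eventual period $2^{\Omega(n)}$.

By Lemma 1, both quantities in item 2 are at most $2^n$. Together, these results give the classification.

**Theorem 2** (Convergence of semantics). As $n$ grows, the worst-case convergence time over all KBs with $|Cl(\mathcal A)|\le n$ is as follows.

| Modifier | $\cap$ | $\forall$ | $maj$ | $\exists$ |
|---|---|---|---|---|
| $\mathsf{RC}$, $\mathsf{MRC}$ | $1$ | $1$ | $\Theta(n)$ | $1$ |
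| $\mathsf{MR}$, $\mathsf{CMR}$ | $1$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $\mathsf{MCMR}$ | $1$ | $1$ | $\Theta(n^2)$ | $\Theta(n)$ |
| $\mathsf{R}$, $\mathsf{CR}$ | $1$ | $1$ | $\infty$ | $\Theta(n)$ |
| $\mathsf{MCR}$ | $1$ | $1$ | $\infty$ | $\Theta(n^2)$ |

**Corollary 1.** Fix a TBox for which closure and consistency are computable in polynomial time. For each of the 29 convergent semantics, the limit of an orbit is computable in polynomial time with a $\#P$ oracle.

For these semantics and TBoxes, deciding whether consistency is eventually restored is thus not PSPACE-hard unless $\mathrm{PSPACE}=\mathrm P^{\#P}$.

The lower bounds also show how far the finiteness theorem of Baget et al. extends. Let $\mathsf I$, $\mathsf U$ and $\mathsf J$ be the modifiers that replace a set of ABoxes by a single one: their intersection, their union, and the set of assertions in more than half of them.

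**Corollary 2.** Consider words containing $\mathsf R$, and identify those that act identically on all KBs. Adding $\mathsf I$ to $\{\mathsf R,\mathsf C,\mathsf M\}$ gives at most 24 modifiers. Adding either $\mathsf U$ or $\mathsf J$ gives infinitely many.

Finally, oscillation requires conjunction in the bodies of positive axioms.

**Proposition 5.** If every positive axiom has a single body atom, then $\tau\le n+1$ for all 32 semantics. If in addition every negative axiom has at most two body atoms, as in DL-Lite$_R$, then every $maj$-semantics reaches a consistent fixed point in one round.

The second claim adapts the median-property argument from judgment aggregation (Nehring and Puppe 2007).

## 5 Conclusion

Feeding answers back as data divides the modifier-based semantics into four classes, with constant, linear, quadratic and infinite worst-case convergence time. The order of the elementary modifiers matters. Under majority voting, selecting before closing ($\mathsf{CMR}$) guarantees convergence in linearly many rounds, while closing before selecting ($\mathsf{MCR}$) makes convergence PSPACE-hard to decide.

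Two questions remain open. We do not know whether a fixed TBox can attain the quadratic bounds. Nor do we know whether one can decide, given a DL-Lite$_{horn}$ TBox, that all its $\langle\mathsf R,maj\rangle$-orbits converge.

## Appendix

### Section 3: Iterating an Inconsistency-Tolerant Semantics

**Proof of Lemma 1.** If $\mathcal B$ is a repair of $\mathcal A$, then $Cl(\mathcal B)\cap\mathcal A$ is a consistent subset of $\mathcal A$ that includes $\mathcal B$. So it equals $\mathcal B$. Applied to $Cl(\mathcal A)$, this shows that the members of $\mathsf{RC}(\mathcal A)$ are closed. For each $X$, the members of $X(\mathcal A)$ are therefore all closed or all repairs of $\mathcal A$. In both cases $Cl$ is injective on them.

Item 2 follows because each member is consistent and entails exactly the assertions of its closure. Each member is included in $Cl(\mathcal A)$, so $F_{X,s}(\mathcal A)\subseteq Cl(\mathcal A)$. Item 3 follows by induction. ∎

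**Proof of Lemma 2.** Let $w(\alpha)$ be the frequency of $\alpha$ among the voters of $\mathcal A$, and let $\mathbb E$ denote the average over these voters $V$. Each $V$ is the closure of a largest repair, so $|V\cap\mathcal A|=m(\mathcal A)$ by Lemma 1. Hence
$$\Phi(\mathcal A)=\sum_{\alpha\in\mathcal A}(2w(\alpha)-1)\ \le\ \sum_{\alpha\in\mathcal A'}(2w(\alpha)-1)=2\,\mathbb E|V\cap\mathcal A'|-|\mathcal A'|\ \le\ \Phi(\mathcal A').$$
The first inequality holds because $\mathcal A'$ consists exactly of the assertions with $2w(\alpha)-1>0$. For the same reason, the second sum is non-negative. The second inequality holds because $V\cap\mathcal A'$ is consistent.

If $\Phi(\mathcal A')=\Phi(\mathcal A)$, both inequalities are equalities. The first forces $\mathcal A'\subseteq\mathcal A$. The second forces $|V\cap\mathcal A'|=m(\mathcal A')$ for every $V$. ∎

**Proof of Lemma 3.**

*Step 1: consistency is local.* Let $\mathcal B\subseteq\mathcal A(x)$, and suppose that no block of $\mathcal B$ violates (N1) or (N2) before positive axioms are applied. No role assertion is ever derived, so (N1) holds in $Cl(\mathcal B)$. At most one $\mathit{Out}_\sigma$ holds at a cell $v$, since two of them together mention all roles. If $\mathit{Out}_\sigma$ holds at $v$, then (P1) derives no $B_{\sigma,i}(v)$, because $\delta(\lambda,\sigma)\ne\sigma$. So (N2) also holds in $Cl(\mathcal B)$, and $\mathcal B$ is consistent.

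A repair of $\mathcal A(x)$ is therefore obtained by choosing, independently in each block, a maximal subset satisfying (N1) and (N2). We call such a subset a *local repair*.

*Step 2: the local repairs.* Let $x_v=\sigma\in\Sigma$. There are two kinds of local repair.

- A *faithful* one omits one role assertion labelled $\sigma$, keeps the other role assertions, and keeps exactly one $B_{\sigma,i}(v)$.
- An *unfaithful* one omits one role assertion with another label and keeps everything else.

Indeed, these sets satisfy (N1) and (N2) and are pairwise incomparable. Any subset satisfying both axioms omits a role assertion. If it omits one not labelled $\sigma$, it lies in an unfaithful set. Otherwise $\mathit{Out}_\sigma$ holds, so it lies in a faithful set.

There are at least $r=15|Q|$ faithful local repairs and at most $3|Q|$ unfaithful ones. The unfaithful fraction is thus at most $1/6$. The block of a dead cell is its only local repair, and we call it faithful.

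Each local repair lacks exactly one role, and we say that it *shows* the label of that role. A faithful local repair shows $\bar x_v$. In a repair of $\mathcal A(x)$, $\mathit{Out}_\sigma$ holds at $v$ iff $v$ shows $\sigma$, and $\mathit{In}_\lambda$ holds at $v$ iff $v-1$ shows $\lambda$.

*Step 3: the voters.* All repairs have the same number of role assertions. Count the concept assertions about $v$ in the closure of a repair.

- If $v$ is dead, there are none.
- If $v$ is faithful and $x_v\in Q$, there are $3r+1$: one kept, $r$ from (P1) and $2r$ from (P2).
- If $v$ is faithful and $x_v=\dagger$, there are $2r+1$.
- If $v$ is unfaithful, there are at most $2r$. Here (P2) does not apply, since no $B$-assertion for the shown label is kept or derived.

The counts for faithful cells do not depend on the neighbour. Hence $\mathsf{MCR}$ selects exactly the closures of the repairs in which all cells are faithful.

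For each of the three modifiers, a uniformly random voter therefore arises from independent choices of local repairs. At each cell the choice is unfaithful with probability at most $1/6$, and all faithful choices are equally likely.

*Step 4: the vote.* Let $x_v=\sigma\in Q$ and $\rho=\delta(\bar x_{v-1},\sigma)$. Each role assertion of the block is omitted with probability at most $1/3$, since three roles are labelled $\sigma$. So all are accepted.

With probability at least $2/3$, both $v-1$ and $v$ are faithful. The concept assertions about $v$ are then all the $B_{\rho,j}(v)$, together with $B_{\sigma,i}(v)$ and the $E_{i,l}(v)$ for one uniformly random $i$. So each $B_{\rho,j}(v)$ is accepted. Every other concept assertion about $v$ has frequency at most $1/3+1/r<1/2$. The new block encodes $\rho$.

Let $x_v=\dagger$. Then $P_\dagger(v,v+1)$ has frequency at most $1/6$, and the other role assertions of the block have frequency at least $5/6$. Axiom (P1) does not apply when $v$ is faithful, so each concept assertion about $v$ has frequency at most $1/6+1/r<1/2$. The new block encodes $\circ$.

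Finally, a dead block lies in every voter, and nothing is derived at its cell. ∎

### Section 4: Comparison of the Semantics w.r.t. Convergence

**Proof of Proposition 1.** The ABox $\mathcal A_1$ is the closure of an intersection of consistent sets, or an intersection of closed consistent sets. So it is closed and consistent. Every modifier maps it to $\{\mathcal A_1\}$, whence $\mathcal A_2=\mathcal A_1$. ∎

**Proof of Proposition 2.**

*Item 1.* The set $Cl(\mathcal A_1)$ is a subset of $Cl(\mathcal A_0)$ that includes all its repairs (for $\mathsf{RC}$) or all its largest repairs (for $\mathsf{MRC}$). So it has the same repairs, respectively the same largest repairs. The voters do not change, and $\mathcal A_2=\mathcal A_1$.

*Item 2.* Consider $\mathsf R$ and $\mathsf{CR}$. For $t\ge1$, each assertion of $\mathcal A_t$ is consistent on its own, so it lies in a repair of $\mathcal A_t$. Hence $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$, and $\tau\le n+1$.

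Consider the other three modifiers. Every voter $V$ of $\mathcal A_t$ is a consistent subset of $\mathcal A_{t+1}$, so $m(\mathcal A_t)\le|V|\le m(\mathcal A_{t+1})$. Thus $m(\mathcal A_t)=m(\mathcal A_{t+1})$ for some $t\le n$. For this $t$, all voters have size $m(\mathcal A_t)$. The voters include the largest closures of largest repairs, so every largest repair is closed and is a voter. Then $\mathcal A_{t+1}$ is the union of the largest repairs of $\mathcal A_t$. It has the same largest repairs, whence $\mathcal A_{t+2}=\mathcal A_{t+1}$.

*Item 3.* Let $c(\mathcal A)$ be the maximum of $|Cl(\mathcal B)|$ over consistent $\mathcal B\subseteq\mathcal A$. Every consistent subset extends to a repair, which gives:

$(*)$ The $\mathsf{MCR}$-voters of $\mathcal A$ are the sets $Cl(\mathcal B)$ of size $c(\mathcal A)$ with $\mathcal B\subseteq\mathcal A$ consistent.

A voter of $\mathcal A_t$ is a closed consistent subset of $\mathcal A_{t+1}$, so $c(\mathcal A_t)\le c(\mathcal A_{t+1})$. In case of equality it remains a voter by $(*)$, and then $\mathcal A_{t+1}\subseteq\mathcal A_{t+2}$. The pairs $(c(\mathcal A_t),|\mathcal A_{t+1}|)$ for $0\le t<\tau$ therefore increase strictly in lexicographic order. They take at most $(n+1)^2$ values. ∎

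**Proof of Proposition 3.**

*Item 1.* We have $Cl(\mathcal A_{t+1})\subseteq Cl(\mathcal A_t)$, with equality for some $t\le n$. The result of a round depends only on the closure of its input, so $\mathcal A_{t+2}=\mathcal A_{t+1}$.

*Item 2.* Call a round *flat* if it changes the ABox but not $\Phi$. We claim that two consecutive rounds $\mathcal A\to\mathcal A'\to\mathcal A''$ cannot both be flat.

Suppose they are. By Lemma 2, $\mathcal A\supsetneq\mathcal A'\supsetneq\mathcal A''$. Put $D=\mathcal A'\setminus\mathcal A''$. From $\Phi(\mathcal A')=\Phi(\mathcal A'')$ we get $m(\mathcal A')-m(\mathcal A'')=|D|/2$.

Let $\mathcal B$ be any largest repair of $\mathcal A'$. Its closure is a voter of $\mathcal A'$. By Lemmas 1 and 2, the set $\mathcal B\cap\mathcal A''=Cl(\mathcal B)\cap\mathcal A''$ has $m(\mathcal A'')$ elements. Hence $|\mathcal B\cap D|=|D|/2$.

By Lemma 2 for the first round, this applies to $\mathcal B=V\cap\mathcal A'$ for every voter $V$ of $\mathcal A$. The average frequency of the elements of $D$ among these voters is therefore exactly $1/2$. But each has frequency above $1/2$, since $D\subseteq\mathcal A'$. This proves the claim.

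For $t\ge1$, the integer $\Phi(\mathcal A_t)$ is non-decreasing and lies in $[0,n]$. After the first round there are thus at most $n$ rounds that increase $\Phi$, and at most $n+1$ flat rounds. Hence $\tau\le2n+2$.

*Item 3.* By Lemma 2, the pairs $(\Phi(\mathcal A_t),-|\mathcal A_t|)$ for $1\le t\le\tau$ increase strictly in lexicographic order. They take at most $(n+1)^2$ values. ∎

For Proposition 4, we specify TBoxes by their consistent sets. Let $U$ be a finite set of concept assertions about one individual. For $\emptyset\ne B\subseteq U$ and $H\subseteq U$, the *rule* $B\to H$ stands for the axioms that derive each element of $H$ from the conjunction of $B$.

**Lemma 4.** Take a set of rules and a non-empty family of subsets of $U$, called *worlds*, each closed under the rules. Add $B\to\bot$ for every $B\subseteq U$ that lies in no world. Then a subset of $U$ is consistent iff it lies in a world. Hence the repairs of $\mathcal A\subseteq U$ are the maximal sets among the *traces* $W\cap\mathcal A$ of the worlds $W$.

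*Proof.* Each world is a model of the TBox. Each set lying in no world violates a negative axiom. ∎

**Proof of Proposition 4.** Fix $k\ge2$. We give four constructions, each with $n=O(k)$. The first two use a set $Z=\{z_1,\dots,z_4\}$ and its partitions
$$M_0=\{\{z_1,z_2\},\{z_3,z_4\}\},\qquad M_1=\{\{z_2,z_3\},\{z_4,z_1\}\}.$$

**(a) The linear bounds for $\exists$.** The worlds are $e\cup\{b_0,\dots,b_k\}$ for $e\in M_0\cup M_1$. The rules are $e\cup\{b_t\}\to\{b_{t+1}\}$ for $t<k$ and $e\in M_{t\bmod2}$.

For $t<k$, the ABox $Z\cup\{b_0,\dots,b_t\}$ has four repairs, all of the same size. Closure adds exactly $b_{t+1}$ to the two with $e\in M_{t\bmod 2}$, and these two cover $Z$. The other two are closed. Under each modifier of Proposition 2(2), the round thus adds exactly $b_{t+1}$. Starting from $Z\cup\{b_0\}$ gives $\tau\ge k$.

**(b) The quadratic bound for $\langle\mathsf{MCR},\exists\rangle$.** Besides $Z$, use assertions $b_1,\dots,b_k$, $y_0,\dots,y_k$, and $q_j$ with $j$ read modulo $2k$. For $0\le t<k^2$ and $e\in M_{t\bmod2}$, put $i(t)=\lfloor t/k\rfloor$ and define a world and its *key*:
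$$W_{t,e}=e\cup\{b_1,\dots,b_{i(t)}\}\cup\{y_{i(t)},y_{i(t)+1},q_t,q_{t+1}\},\qquad K_{t,e}=e\cup\{y_{i(t)},q_t\}.$$
The rules are $K_{t,e}\to W_{t,e}$. Note that $|W_{t,e}|=i(t)+6$.

A key lies in no world but its own. Indeed, suppose $K_{t,e}\subseteq W_{t',e'}$. Then $e=e'$, so $t\equiv t'\pmod 2$. The assertion $y_{i(t)}$ forces $|t-t'|<2k$. The assertion $q_t$ forces $t\equiv t'$ or $t\equiv t'+1\pmod{2k}$. Together these give $t=t'$.

So the worlds are closed. The closure of a trace is the whole world if the trace includes the key, and is the trace itself otherwise.

Start from $\mathcal A_0=Z\cup\{y_0,q_0\}$. We show that, for $t<k^2$ and $i=i(t)$,
$$\mathcal A_{t+1}=Z\cup\{b_1,\dots,b_i\}\cup\{y_i,y_{i+1}\}\cup\{q_{ik},\dots,q_{t+1}\}.$$
The only keys in $\mathcal A_0$ are the $K_{0,e}$, and its traces have size at most four. So its voters are the two worlds $W_{0,e}$, which gives the case $t=0$.

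Assume the formula for $t$, with $t+1<k^2$. Then $\mathcal A_{t+1}$ includes $K_{t',e}$ exactly when $ik\le t'\le t+1$. The trace of any other world contains at most $i$ of the $b_j$ and misses part of its key, so it has size at most $i+5$. By $(*)$, the voters are:

- all the $W_{t',e}$ with $ik\le t'\le t+1$, if $i(t+1)=i$;
- the two worlds $W_{t+1,e}$, if $i(t+1)=i+1$.

In both cases their union is given by the formula for $t+1$. The ABoxes $\mathcal A_0,\dots,\mathcal A_{k^2}$ are distinct, so $\tau\ge k^2$.

**(c) The linear bounds for $maj$.** We use no rules, so every modifier acts as $\mathsf R$ or $\mathsf{MR}$. For each index $j\in\{1,\dots,k\}$, take three *heavy* groups of nine assertions and five *light* groups of two assertions, all disjoint. A world of *level* $j$ consists of:

- all heavy groups of index at most $j$, and two heavy groups of each larger index;
- one light group of index $j$, and all light groups of larger index.

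Let $\mathcal C_t$ consist of all heavy groups and all light groups of index at least $t$. Fix $1\le t\le k$ and put $u=3^{k-t}$. The repairs of $\mathcal C_t$ are:

- the $5\cdot3^{k-j}$ worlds of each level $j\ge t$, of size $27k+(k-j)+2$;
- if $t>1$, the $3u$ traces of level $t-1$, of size $27k+(k-t)+1$.

Indeed, traces of lower levels lie in those of level $t-1$. The listed sets are incomparable, because sets of one level have equal size, while a higher level has more heavy and fewer light assertions.

Within each level, every heavy assertion has frequency at least $2/3$. So heavy assertions are accepted under both modifiers.

Under $\mathsf{MR}$, only level $t$ votes. A light assertion has frequency $1/5$ if its index is $t$, and $1$ if its index is larger.

Under $\mathsf R$, a light assertion of index $t$ gets $4u$ out of at least $8u$ votes if $t>1$. It gets $u$ out of at least $5u$ votes if $t=1$. A light assertion of larger index gets the $5u$ votes of level $t$. It is missing only from repairs of level above $t$, which number fewer than $5u/2$.

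Under both modifiers, $\mathcal C_t$ is therefore mapped to $\mathcal C_{t+1}$. Starting from $\mathcal C_1$ gives $\tau\ge k$.

**(d) The quadratic bound for $\langle\mathsf{MCMR},maj\rangle$.** The orbit will erase $k$ pairs of assertions one at a time, write $k$ other pairs in one round, and repeat this $k$ times. Let $u$ range over $\{1,2,3\}$, and let $g$ range over $\{*\}\cup(\{1,\dots,k\}\times\{+,-\})$. We use the following assertions.

- A set $S$ of assertions $a_{u,g}$. Write $S_{u,g}=S\setminus\{a_{u,g}\}$.
- Pairs $D^h_j=\{d^h_{j,+},d^h_{j,-}\}$ for $1\le j\le k$, with the superscript read modulo 2. There is one more pair $E$, also written $D^h_{k+1}$ for every $h$.
- Sets $H_0,\dots,H_k$. Each $H_l$ is the disjoint union of three sets $H_{l,u}$ of size four. Fix subsets $H'_{l,u}\subseteq H_{l,u}$ of size two.
- Three assertions $c_u$.

Let $H^{h,u}$ be $\bigcup_lH_l$ with $H'_{l,u}$ removed for each $l<h$, and $H_{l,u}$ removed for each $l>h$. Put
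$$Y^h_{j,\varepsilon}=D^h_j\cup\{d^h_{l,\varepsilon}:1\le l\le k\}.$$
Each *phase* $h\in\{0,\dots,k-1\}$ has two kinds of worlds.

- *Erasing worlds* are the sets $S_{u,*}\cup H^{h,u}\cup Y\cup\{c_u\}$. Here $Y$ consists of one complete pair among $D^h_1,\dots,D^h_{k+1}$ and one element of each of the others.
- *Writing worlds* are the sets $S_{u,(j,\varepsilon)}\cup H^{h,u}\cup E\cup Y^{h+1}_{j,\varepsilon}$.

For each phase $h$, the rules are
$$S_{u,*}\cup\{d\}\cup D^h_j\to\{c_u\}\qquad(d\in D^h_l,\ \ l<j\le k+1),$$
$$S_{u,(j,\varepsilon)}\cup H_h\to(H_{h+1}\setminus H_{h+1,u})\cup Y^{h+1}_{j,\varepsilon}.$$
A world includes only its own set $S_{u,g}$, and it includes $H_h$ only if its phase is $h$. So all worlds are closed.

For $0\le i\le k$ and $1\le t\le k+1$, let
$$\mathcal C(i,t)=S\cup H_0\cup\dots\cup H_i\cup D^i_t\cup\dots\cup D^i_{k+1}.$$
Fix $i<k$ and put $p=k+1-t$, so that $\mathcal C(i,t)$ has $p+1$ pairs. We count the assertions of $\mathcal C(i,t)$ that a world of phase $h$ misses. It misses one in $S$. In $H_0\cup\dots\cup H_i$, it misses $2i$ if $h=i$, $2h+4(i-h)$ if $h<i$, and $2i+2$ if $h>i$. It has at most two complete pairs, so it misses at least $p-1$ elements of pairs. The totals are as follows.

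| World | Assertions missed |
|---|---|
| phase $h\ne i$ | at least $2i+p+2$ |
| phase $i$, erasing, complete pair of index $\ge t$ | $2i+p+1$ |
| phase $i$, erasing, complete pair of index $<t$ | $2i+p+2$ |
| phase $i$, writing | $2i+2p+1$ |

*Case $p\ge1$.* The largest repairs are the traces from the second row. Closure adds $c_u$ if the complete pair is not $D^i_t$, and adds nothing otherwise. So a voter is given by a choice of $u$, of a complete pair among the last $p$, and of one element from each other pair. The frequencies are:

- exactly $1/2$ on $D^i_t$;
- $1/2+1/(2p)$ on the later pairs;
- at least $2/3$ on $S\cup H_0\cup\dots\cup H_i$;
- $1/3$ for each $c_u$.

The next ABox is $\mathcal C(i,t+1)$.

*Case $p=0$.* There is one largest repair for each $(u,g)$, namely $S_{u,g}\cup(H^{i,u}\cap\mathcal C(i,t))\cup E$. It is closed if $g=*$. If $g=(j,\varepsilon)$, closure adds exactly the $k+9$ assertions of $(H_{i+1}\setminus H_{i+1,u})\cup Y^{i+1}_{j,\varepsilon}$. These $6k$ closures are the voters. The frequencies are:

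- at least $2/3$ on $\mathcal C(i,t)\cup H_{i+1}$;
- $(k+1)/(2k)$ on $D^{i+1}_1,\dots,D^{i+1}_k$.

The next ABox is $\mathcal C(i+1,1)$.

Starting from $\mathcal C(0,1)$ gives $\tau\ge k(k+1)$, with $n\le22k+20$. ∎

**Proof of Theorem 1.** We use the standard fact that some fixed deterministic linear bounded automaton accepts a PSPACE-complete language (Garey and Johnson 1979). Take the disjoint union of this machine and two others that repeatedly increment a binary counter on their tape. The first counter machine accepts on overflow. The second wraps around and runs forever.

Write a machine configuration, including the end markers and the head with its state, as a word of length $N$ over a finite alphabet $\Gamma$. One step replaces each letter $b$, with neighbours $a$ and $c$, by $g(a,b,c)$ for a fixed function $g$. Halting configurations are left unchanged. The head never crosses an end marker, so we may regard the word as cyclic.

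Let $Q=\Gamma\uplus\Gamma^2$. For $a,b,b',c\in\Gamma$, put
$$\delta(a,b)=(a,b),\qquad\delta((a,b),(b',c))=g(a,b,c),$$
except that the second value is $\dagger$ when $g(a,b,c)$ carries an accepting state. All remaining values of $\delta$, including $\delta(\dagger,\sigma)$, are $\dagger$. Then $\delta(\lambda,\sigma)\ne\sigma$ always holds. The required TBox is $\mathcal T_\delta$.

Let $x$ be an initial machine configuration. The ABox $\mathcal A(x)$ is computable in polynomial time, and $n=\Theta(N)$. By Lemma 3, until $\dagger$ appears, every two rounds perform one machine step and rotate the word by one cell.

If the machine accepts, $\dagger$ appears and then spreads by at least one cell per round. Eventually all cells are dead, and the ABox is a consistent fixed point.

If the machine does not accept, $\dagger$ never appears. Every cell alternates between $\Gamma$ and $\Gamma^2$, so the orbit does not converge. All its ABoxes violate (N1). Both problems in item 1 are therefore PSPACE-hard.

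For membership, note that closure and consistency are computable in polynomial time for this TBox. On any ABox, a round can thus be computed in polynomial space by enumerating subsets. By Lemma 1, it suffices to run $2^n$ rounds.

For item 2, start a counter machine on $N-2$ zeros. The first machine gives $2^{N-2}\le\tau<\infty$. With the second, each of the $2^{N-2}$ counter values recurs forever. The end markers keep their encodings distinct under rotation, so the period is at least $2^{N-2}$. ∎

**Proof of Theorem 2.** Propositions 1–3 give the upper bounds. The entries $1$ are attained by any consistent ABox that is not closed. The other lower bounds follow from Proposition 4 and Theorem 1, since the worst-case time is monotone in $n$. ∎

**Proof of Corollary 1.** Repairs of $\mathcal A$ and of $Cl(\mathcal A)$ can be recognized in polynomial time. The at most two maximum cardinalities used by a modifier can be found with NP queries. Once they are known, the voters correspond bijectively to a polynomial-time recognizable family of repairs. Counting queries then give all frequencies, as well as the intersection needed for $\cap$. By Propositions 1–3, polynomially many rounds suffice. ∎

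**Proof of Corollary 2.** Before the first $\mathsf R$ is applied, there is a single ABox and $\mathsf I$ has no effect. The first later $\mathsf I$, if any, is thus applied to the output of one of the eight modifiers $X$. It yields a single consistent ABox, on which only $\mathsf C$ can have an effect, and only once. Every word therefore acts as $X$, $\mathsf IX$ or $\mathsf{CI}X$.

On the other hand, $\mathsf{UCR}$ performs one round of $\langle\mathsf R,\exists\rangle$, and $\mathsf{JCR}$ performs one round of $\langle\mathsf R,maj\rangle$. Constructions (a) and (c) give orbits that begin with arbitrarily many distinct ABoxes, each equal to the union of its repairs. Hence the words $\mathsf R(\mathsf{UCR})^t$, for $t\ge0$, act in pairwise different ways, and so do the words $\mathsf R(\mathsf{JCR})^t$. ∎

**Proof of Proposition 5.** With single-atom bodies, $Cl(\mathcal B)=\bigcup_{\beta\in\mathcal B}Cl(\{\beta\})$. Voters are closed, so each assertion of $Cl(\{\beta\})$ has at least the frequency of $\beta$. Hence $F_{X,s}(\mathcal A)$ is closed for $s\ne\cap$. It is closed by definition for $s=\cap$. For $t\ge1$ we get $\mathcal A_{t+1}\subseteq Cl(\mathcal A_t)=\mathcal A_t$, so $\tau\le n+1$.

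Under the additional hypothesis, every inconsistent ABox has an inconsistent subset of size at most two. Indeed, in the chase, each atom of a violated negative axiom is derived from a single assertion. Any two assertions of frequency above $1/2$ lie in a common voter, so they are jointly consistent. Thus $F_{X,maj}(\mathcal A)$ is consistent and closed, and is a fixed point. ∎
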